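# A Direct Correctness Proof for Concurrent Goal-Based Execution of Constraint Handling Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Lam and Sulzmann's correspondence theorem for the concurrent goal-based semantics of Constraint Handling Rules (CHR). Every concurrent derivation is reproduced in the abstract semantics, and a derivation from an initial state that runs out of goals ends in a store to which no rule applies. As in the original, the second claim relies on the stored equations having most general unifiers; where they have none, we wake all stored constraints. The proof does not pass through a sequential execution and needs no isolation or goal-monotonicity lemmas.

## 1 Introduction

Constraint Handling Rules (Frühwirth 1998) rewrite a multiset of constraints until no rule applies. The abstract semantics leaves open how applicable rules are found. A goal-based semantics assigns this task to goals, each of which looks for partners in a store.

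Lam and Sulzmann (2011) let many goals work on one store at the same time. Their main result is that such executions are sound and exhaustive with respect to the abstract semantics. Their proof turns a concurrent derivation into a sequential one and then analyses the latter. It uses six lemmas, two intermediate theorems and the monotonicity theorem of CHR. Much of this machinery serves to transport a sequential derivation to a state with more goals and a smaller store.

We avoid that transport. All the actions in a concurrent step are justified by the same store, and both halves of the result can be read off from this fact. Our contributions are as follows.

- We prove soundness and exhaustiveness directly, from two short lemmas (Theorems 1 and 3). Exhaustiveness needs the convention on unifiers stated in the abstract.
- We recover serializability, which is no longer needed, by sorting the actions of a step (Theorem 2).
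- The same proofs cover steps that also activate goals and solve at most one equation. We show that two independently solved equations can destroy exhaustiveness.

Section 2 explains the idea. Sections 3 and 4 give the semantics and the results. Section 5 covers earlier work and Section 6 concludes. Complete proofs are in Section 7, and they rely on no outside result.

## 2 Overview

Take the rule $\mathit{Key},\mathit{Lock}\Longleftrightarrow\mathit{Open}$. A state has the form $\langle\text{goals}\mid\text{store}\rangle$. Activating a goal numbers it and copies it into the store. A numbered goal that finds no partners is dropped, but its stored copy remains.

Suppose one thread drops $\mathit{Key}\#1$ while another activates $\mathit{Lock}$:

$$\langle \{\mathit{Key}\#1,\mathit{Lock}\}\mid\{\mathit{Key}\#1\}\rangle\quad\text{becomes}\quad\langle\{\mathit{Lock}\#2\}\mid\{\mathit{Key}\#1,\mathit{Lock}\#2\}\rangle .$$

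Both threads consult the store on the left. We call such a family of simultaneous actions a *round*.

Soundness concerns only the rule firings of a round. None of them deletes anything that another needs, so the abstract semantics can perform them in any order.

For exhaustiveness, note that the rule has not been lost above. The constraint $\mathit{Lock}\#2$ is still a goal, and it sees its partner. In general, given a match in the last store, we look at the last moment when one of its members was a goal. The whole match was already available then, so that member could not have been dropped.

## 3 Constraint Handling Rules

We write $\uplus$, $-$ and $\subseteq$ for multiset sum, difference and inclusion. A constraint is an equation $e$ between terms or a CHR constraint $c=p(t_1,\dots,t_m)$. The equations in a multiset $T$ are denoted by $\mathit{Eqs}(T)$. We write $E\models F$ if every valuation satisfying the equations $E$ satisfies $F$.

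Fix a program, that is, a set of rules

$$H_P\backslash H_S\Longleftrightarrow t_g\mid B_0 .$$

The head $H_P\uplus H_S$ is a nonempty multiset of CHR constraints, the guard $t_g$ is a Boolean term, and the body $B_0$ is a multiset of constraints.

**Definition 3.1 (Enabled Instances).** We write $E\vdash P\backslash D\Rightarrow B$ if, for some rule and some substitution $\phi$ for its variables,

$$P=\phi(H_P),\qquad D=\phi(H_S),\qquad B=\phi(B_0),\qquad E\models\phi(t_g).$$

This relation persists when $E$ grows. An abstract store is a multiset $T$ of constraints, and the abstract semantics is

$$\textbf{(Rewrite)}\qquad T\rightarrowtail_{\mathcal A}(T-D)\uplus B\qquad\text{if } P\uplus D\subseteq T\text{ and }\mathit{Eqs}(T)\vdash P\backslash D\Rightarrow B .$$

The store $T$ is *final* if (Rewrite) does not apply to it. A star on an arrow means zero or more steps.

## 4 Concurrent Goal-Based CHR Operational Semantics

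We first restate the semantics of Lam and Sulzmann. A state is a pair $\sigma=\langle G\mid S\rangle$. The goals $G$ form a multiset of constraints and numbered CHR constraints $c\#i$. The store $S$ is a multiset of equations and of numbered constraints with distinct identifiers. The function $\mathit{DropIds}$ erases identifiers, and the relation $\vdash$ ignores them.

**Definition 4.1 (Matches).** A *match* in $S$ is a set $H=P\uplus D\subseteq S$ of numbered constraints such that $\mathit{Eqs}(S)\vdash P\backslash D\Rightarrow B$ for some $B$.

Most general unifiers (m.g.u.s) are taken in the usual idempotent form. Thus $\mu$ is an m.g.u. of $E$ when $\mu(E)$ is valid and $E\models x=\mu(x)$ for every variable $x$.

**Definition 4.2 (Wake-Up).** Let $\mu$ and $\theta$ be m.g.u.s of $\mathit{Eqs}(S)$ and $\mathit{Eqs}(S)\uplus\{e\}$, respectively. Then

$$\mathit{WakeUp}(e,S)=\{c\#i\in S : \mu(c)\neq\theta(c)\}.$$

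If either m.g.u. does not exist, $\mathit{WakeUp}(e,S)$ consists of all numbered constraints in $S$.

A *move in $S$* takes a goal $g$, keeps $P$, deletes $D$, stores $N$ and emits goals $Q$, where $P\uplus D\subseteq S$. There are five kinds.

| Move | $g$ | Condition | $P\backslash D$ | $N$ | $Q$ |
|---|---|---|---|---|---|
| (Solve) | $e$ | $W=\mathit{WakeUp}(e,S)$ | $W\backslash\emptyset$ | $\{e\}$ | $W$ |
| (Activate) | $c$ | $i$ is fresh | $\emptyset\backslash\emptyset$ | $\{c\#i\}$ | $\{c\#i\}$ |
| (Simplify) | $c\#i$ | $\mathit{Eqs}(S)\vdash P\backslash D\Rightarrow B$ and $g\in D$ | $P\backslash D$ | $\emptyset$ | $B$ |
| (Propagate) | $c\#i$ | $\mathit{Eqs}(S)\vdash P\backslash D\Rightarrow B$ and $g\in P$ | $P\backslash D$ | $\emptyset$ | $B\uplus\{g\}$ |
| (Drop) | $c\#i$ | $g$ belongs to no match in $S$ | $\emptyset\backslash\emptyset$ | $\emptyset$ | $\emptyset$ |

We call (Simplify) and (Propagate) moves *firings*. Each move in $S$ gives a sequential step with side-effect $P\backslash D$:

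$$\langle\{g\}\uplus G\mid S\rangle\ \overset{P\backslash D}{\rightarrowtail}_{\mathcal G}\ \langle Q\uplus G\mid (S-D)\uplus N\rangle .$$

Concurrent steps $\rightarrowtail_{\parallel\mathcal G}$ are generated by two rules. By **(Lift)**, a sequential step is a concurrent step with the same side-effect. By **(Goal Concurrency)**, if $S=D_a\uplus D_b\uplus R$ and $P_a,P_b\subseteq R$, then

$$\frac{\langle G_a\mid S\rangle\overset{P_a\backslash D_a}{\rightarrowtail}_{\parallel\mathcal G}\langle G_a'\mid S-D_a\rangle\qquad\langle G_b\mid S\rangle\overset{P_b\backslash D_b}{\rightarrowtail}_{\parallel\mathcal G}\langle G_b'\mid S-D_b\rangle}{\langle G_a\uplus G_b\uplus G\mid S\rangle\ \overset{(P_a\cup P_b)\backslash(D_a\cup D_b)}{\rightarrowtail}_{\parallel\mathcal G}\ \langle G_a'\uplus G_b'\uplus G\mid R\rangle}$$

Both premises start from the same store as the conclusion. Hence all leaves of a derivation tree are moves in one store, and we may forget the tree.

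**Definition 4.3 (Rounds).** A *round* consists of $k\ge1$ moves in a common store $S$, with components $g_j,P_j,D_j,N_j,Q_j$, such that:

- **(R1)** $D_j$ is disjoint from $P_l\cup D_l$ whenever $j\ne l$;
- **(R2)** at most one move is a (Solve), and the (Activate) moves use distinct fresh identifiers.

For any multiset $K$ of untouched goals, the round leads from $\langle K\uplus\{g_1,\dots,g_k\}\mid S\rangle$ to

$$\Big\langle K\uplus\biguplus_jQ_j\ \Big|\ \Big(S-\bigcup_jD_j\Big)\uplus\biguplus_jN_j\Big\rangle .$$

Its side-effect is $(\bigcup_jP_j)\backslash(\bigcup_jD_j)$. A *run* is a finite sequence of consecutive rounds.

**Lemma 1 (Flattening).** *Every concurrent step is a round with the same side-effect. Hence every sequential or concurrent derivation is a run.*

### 4.1 Discussion

**Reading of the original rules.** In three places we follow the text and proofs of Lam and Sulzmann where their displayed rules are imprecise.

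- (Simplify) retains the propagated head. Their Figure 6 prints the simplified head instead.
- The three parts of the store in (Goal Concurrency) are disjoint.
- Stored equations count with multiplicity, as in their identity (a2).

We also allow the empty abstract derivation, which their termination theorem needs when no rule fires. Like their formal rules, ours keep no propagation history.

**Missing unifiers.** The original definition of wake-up presupposes both m.g.u.s. The last clause of Definition 4.2 is ours, and it has no effect when they exist.

Some such provision is necessary. Take the rule $A\Longleftrightarrow 1>2\mid C$. Activate and drop $A$, and then solve $1=2$. If this woke nothing, no goal would remain, although the inconsistent store entails the guard. Theorems 1 and 2 do not depend on the clause.

**Steps that enlarge the store.** The premises of (Goal Concurrency) cannot add to the store, yet Figure 3 of the original paper shows simultaneous (Activate) steps and simultaneous (Solve) steps. Rounds allow the former. The latter are unsafe in general.

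Take the rule $A(z)\Longleftrightarrow z==1\mid C$ and an uninterpreted function symbol $f$. By activating and dropping $A(y)$ we can reach

$$\langle\{x=f(y),\ x=f(1)\}\mid\{A(y)\#1\}\rangle .$$

Neither equation alone binds $y$, so neither (Solve) move wakes $A(y)\#1$. Performing both at once leaves no goals. But the store now entails $y=1$, so the rule applies. Thus the bound on (Solve) moves in (R2) cannot simply be removed.

### 4.2 Correspondence Results

Let $\mathit{NoIds}(G)$ be the multiset of unnumbered goals in $G$. A state represents the abstract store

$$\lfloor\langle G\mid S\rangle\rfloor=\mathit{NoIds}(G)\uplus\mathit{DropIds}(S).$$

A state is *initial* if its store is empty and none of its goals is numbered.

#### 4.2.1 Correspondence of Derivations

**Theorem 1 (Correspondence of Derivations).** *If a run leads from $\sigma$ to $\sigma'$, in particular if $\sigma\rightarrowtail^*_{\parallel\mathcal G}\sigma'$, then $\lfloor\sigma\rfloor\rightarrowtail^*_{\mathcal A}\lfloor\sigma'\rfloor$.*

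This contains the correspondence results of Lam and Sulzmann for both sequential and concurrent derivations. The state $\sigma$ need not be reachable.

The next theorem contains their sequential reachability theorem. No other result here uses it.

**Theorem 2 (Sequential Reachability).** *If a run leads from $\sigma$ to $\sigma'$, in particular if $\sigma\rightarrowtail^*_{\parallel\mathcal G}\sigma'$, then $\sigma\rightarrowtail^*_{\mathcal G}\sigma'$.*

#### 4.2.2 Correspondence of Termination

We need one fact about equations: a new equation cannot create a match without waking one of its members.

**Lemma 2 (Wake-Up).** *If $H$ is a match in $S\uplus\{e\}$ and is disjoint from $\mathit{WakeUp}(e,S)$, then $H$ is a match in $S$.*

**Theorem 3 (Correspondence of Termination).** *Let wake-up be as in Definition 4.2, and let $\langle G\mid\emptyset\rangle$ be initial. If a run leads from it to $\langle\emptyset\mid S\rangle$, in particular if $\langle G\mid\emptyset\rangle\rightarrowtail^*_{\parallel\mathcal G}\langle\emptyset\mid S\rangle$, then*

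$$G\rightarrowtail^*_{\mathcal A}\mathit{DropIds}(S)\qquad\text{and}\qquad\mathit{DropIds}(S)\text{ is final.}$$

The original statement also assumes that the program terminates. This assumption is not needed.

## 5 Related Work

### 5.1 Correctness of CHR Execution Schemes

The semantics and the three theorems, for concurrent derivations, are due to Lam and Sulzmann (2011). Frühwirth's survey (2018, Section 5.4) presents their results and refers to their appendix for the proofs. We know of no later simplification.

Their induction on a concurrent step replaces each premise by a sequential derivation. To concatenate these derivations they need monotonicity in the goals and two isolation lemmas. Our Lemma 1 retains the individual moves instead, so nothing has to be replayed in another state. It is essentially the converse of their $k$-concurrency lemma, which builds a tree from a flat family.

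Our proof of Theorem 3 is an extremal form of their invariant that every match contains a goal. They prove the invariant for sequential steps and transfer it by serialization, whereas we argue on the concurrent derivation itself. Lemma 2 spells out a fact used in their (Solve) case.

The erasure map $\lfloor\cdot\rfloor$ is also theirs, and follows the treatment of the refined semantics by Duck et al. (2004) and Duck (2005). Similar maps yield soundness for the sequential semantics of Lam and Cervesato (2014) and of Rechenberger and Frühwirth (2025).

### 5.2 Step Semantics and Lazy Matching

Neither of our two devices is new in itself. Rounds are modelled on steps in Petri nets with read and inhibitor arcs (Montanari and Rossi 1995; Janicki and Koutny 1995). Scheduling tests for absence before the actions that could spoil them, as we do for Theorem 2, is familiar from that setting.

The principle that the last participant is responsible for finding a match underlies lazy matching (Miranker et al. 1990) and implementations of join patterns (Turon and Russo 2011).

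## 6 Conclusion

A concurrent goal-based step is a family of moves checked against one store. Its firings do not interfere, which gives soundness. The last goal of a surviving match has no move by which to leave, which gives exhaustiveness. Neither argument needs a sequential goal-based execution.

## 7 Proofs

### 7.1 Correspondence of Derivations

**Proof of Lemma 1 (Flattening).** We use induction on the derivation of the step. A (Lift) step is a round with one move.

In (Goal Concurrency), both premises are rounds in $S=D_a\uplus D_b\uplus R$ by the induction hypothesis. Take all their moves together. Those of the first premise delete only within $D_a$, while those of the second keep and delete only within $R\uplus D_b$. The same holds with the roles exchanged, so (R1) holds. Neither premise stores anything, so there is no (Solve) or (Activate) move, and (R2) holds.

Let $K$ consist of $G$ and the untouched goals of both premises. The combined round then has the source, target and side-effect of the conclusion. ∎

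**Proof of Theorem 1 (Correspondence of Derivations).** It suffices to treat one round. Numbered goals do not count in $\lfloor\cdot\rfloor$. Apart from such goals, (Drop) changes nothing, while (Solve) and (Activate) only transfer a constraint from the goals to the store. So $\lfloor\sigma'\rfloor$ arises from $\lfloor\sigma\rfloor$ by replacing $\mathit{DropIds}(D_j)$ with the body $B_j$, for each firing $j$.

Make these replacements one at a time. When firing $j$ has its turn, the abstract store contains $\mathit{DropIds}(S-\bigcup_{l\ne j}D_l)$. This includes $\mathit{Eqs}(S)$, and by (R1) it includes $\mathit{DropIds}(P_j\uplus D_j)$. Since $\mathit{Eqs}(S)\vdash P_j\backslash D_j\Rightarrow B_j$, the replacement is a (Rewrite) step. ∎

**Proof of Theorem 2 (Sequential Reachability).** Execute the moves of each round in this order: the (Drop) moves, then the (Solve) move if there is one, then the rest. Each move has its own occurrence of a goal to take.

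A (Drop) leaves the store unchanged, so the (Drop) and (Solve) moves are all executed in $S$ itself. A firing needs only $\mathit{Eqs}(S)$ and its own $P_j\uplus D_j$, which no other move deletes. The identifier of an (Activate) is still fresh by (R2). So every move is a sequential step, and their effects add up to that of the round. ∎

### 7.2 Correspondence of Termination

**Proof of Lemma 2 (Wake-Up).** Put $E=\mathit{Eqs}(S)$. Since $H$ is nonempty and none of its members is woken, the m.g.u.s $\mu$ and $\theta$ exist and agree on the variables of $H$. Let a rule and a substitution $\phi$ witness the match in $S\uplus\{e\}$. Then $\theta(\phi(t_g))$ is valid, because $\theta$ unifies equations that entail $\phi(t_g)$.

Set $\phi'(x)=\phi(x)$ for the variables of the rule's head, and $\phi'(x)=\theta(\phi(x))$ for its other variables. For a head variable $x$, the term $\phi(x)$ occurs in $H$, so

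$$E\models\ \phi(x)=\mu(\phi(x))=\theta(\phi(x)).$$

Thus $E\models\phi'(x)=\theta(\phi(x))$ for every variable of the rule, and therefore $E\models\phi'(t_g)$. Since $\phi'$ agrees with $\phi$ on the head, $H$ is a match in $S$. ∎

*Remark.* The examples of Lam and Sulzmann match heads modulo the stored equations. Under that variant of Definition 3.1, the witness is simply $\theta\circ\phi$, since $E\models H=\mu(H)=\theta(H)$. The other proofs are unchanged.

**Proof of Theorem 3 (Correspondence of Termination).** Theorem 1 gives $G\rightarrowtail^*_{\mathcal A}\mathit{DropIds}(S)$.

Let the states of the run be $\langle G_s\mid S_s\rangle$ for $0\le s\le n$. Suppose that $\mathit{DropIds}(S_n)$ is not final. Then there is a match $H$ in $S_n$. Its members entered the store by (Activate), so they have been goals. Let $t$ be the last index at which $G_t$ contains a member $h$ of $H$. Since $G_n$ is empty, $t<n$.

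Activating or waking a constraint makes it a goal, so the rounds from state $t$ onwards neither activate nor wake a member of $H$. Because they activate none, $H\subseteq S_s$ for all $s\ge t$. By (R2), each of these rounds either leaves the equations unchanged or adds one by a single (Solve), which wakes no member of $H$. Applying Lemma 2 backwards from $n$ to $t$ shows that $H$ is already a match in $S_t$.

Now $h\in G_t$ and $h\notin G_{t+1}$, so some move in $S_t$ takes $h$. Only three kinds of move take a numbered goal, and each is impossible:

- (Drop), because $h$ belongs to the match $H$ in $S_t$;
- (Propagate), because it would put $h$ into $G_{t+1}$;
- (Simplify), because it would delete $h$, whereas $h\in S_{t+1}$.

This contradiction shows that $\mathit{DropIds}(S_n)$ is final. ∎
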